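# On the size of scenario trees for convex multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional sampling replaces a $T$-stage stochastic program by a tree with about $\varepsilon^{-2(T-1)}$ scenarios. We consider convex problems with bounded decisions in $\mathbb R^n$, Lipschitz cost-to-go functions and arbitrarily dependent data. For fixed $n$ and $T$, a sufficiently large sampled tree contains, with high probability, a reweighted subtree with $\varepsilon^{-\kappa}$ scenarios, up to logarithmic factors, all of whose optimal first-stage solutions are $\varepsilon$-optimal. Here $\kappa=1-1/(1+a+\dots+a^{T-1})<1$ and $a=(n-1)/2$. This exponent is the best possible for trees made of possible scenarios. The subtree depends on the problem, and the number of samples drawn is not reduced.

*Keywords:* Stochastic programming; Sample average approximation; Scenario reduction; Helly's theorem; Complexity

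## 1. Introduction

We study the problem with $T\ge2$ stages

$$\min_{x_1\in\mathcal X_1}F_1(x_1)+\mathbb E\Big[\inf_{x_2\in\mathcal X_2(x_1,\xi_2)}F_2(x_1,x_2,\xi_2)+\mathbb E\Big[\cdots+\mathbb E\Big[\inf_{x_T\in\mathcal X_T(x_{T-1},\xi_T)}F_T(x_{T-1},x_T,\xi_T)\Big]\Big]\Big],\tag{1}$$

in which each expectation is conditional on the preceding observations. Write $f(x_1)$ for its objective. A point $x_1\in\mathcal X_1$ is $\varepsilon$-optimal if $f(x_1)\le\inf f+\varepsilon$. One usually replaces the data process by a finite scenario tree, and the number of scenarios then determines the size of the resulting deterministic program.

The sample average approximation (SAA) method draws $N_t$ successors at each node of stage $t$. Shapiro [15, Theorem 2] analyzed it for $T=3$, independent stages, and sub-Gaussian, Lipschitz cost-to-go functions. He proved that if

$$N_1=N_2\ge\frac{O(1)\sigma^2}{\varepsilon^2}\Big[n\log\frac{LD}{\varepsilon}+\log\frac{O(1)}{\alpha}\Big],\tag{2}$$

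then with probability at least $1-\alpha$ every $\varepsilon/2$-optimal solution of the tree problem is $\varepsilon$-optimal for (1). Here $n$ bounds the dimension of the decisions, $D$ the diameters of the feasible sets, $L$ the Lipschitz constants and $\sigma$ the sub-Gaussian constants. For $T$ stages this approach gives about $\varepsilon^{-2(T-1)}$ scenarios.

Reaiche [13] showed that such growth is unavoidable for SAA, and Jiang and Li [10] treated heavy tails. The recent estimates of Pflug and Pichler [12], for quantized and for random trees, also have an exponent of $1/\varepsilon$ that grows at least linearly in $T$. Methods that do not produce a single tree problem include dynamic stochastic approximation [11], which uses $O(\varepsilon^{-4})$ scenarios for convex three-stage problems, and the multilevel estimators of Şen, Hu and Kuhn [14], which use about $\varepsilon^{-2}$ scenarios for a related class of nested problems. Adapting the scenarios to the problem was studied by Henrion and Römisch [9] for two stages; see [2] for a multistage construction.

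We determine how many scenarios a tree adapted to a convex problem needs in order to certify the first-stage decision. Put

$$a:=\frac{n-1}{2},\qquad \kappa:=1-\frac1{1+a+\dots+a^{T-1}}.\tag{3}$$

For fixed $n$ and $T$, under the boundedness, convexity and Lipschitz assumptions of Section 3, the worst-case answer is $(LD/\varepsilon)^\kappa$ up to logarithmic factors, provided the tree problem is solved to within $\varepsilon$ divided by a logarithmic factor. The exponent thus stays below one for every horizon. With the tolerance $\varepsilon/2$ of [15], we obtain about $(LD/\varepsilon)^{T-1}$ scenarios. Both trees are extracted from an SAA tree, and neither independence nor light tails are required. We know of no earlier estimates of these orders.

The exponent (3) comes from the following lower bound.

**Example 1.** Let $n\ge2$ and $q=j^{2^T}$ for an integer $j\ge2$. Define the integers

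$$k_t:=q^{a^{T-1-t}},\qquad b_t:=k_t\cdots k_{T-1}\quad(0\le t<T),\qquad b_T:=1.$$

They satisfy $k_t^{n-1}=k_{t-1}^2$ and $b_1^{n-1}=b_0^{2\kappa}$. All decisions belong to the convex set

$$C:=\{(y,h):y\in[0,1]^{n-1},\ \|y\|^2\le h\le n\}.$$

Divide $[0,1]^{n-1}$ into cubes of side $1/b_t$, and let $\Gamma_t$ be the set of their centers. For $z\in\Gamma_t$ put

$$\ell_{t,z}(y,h):=(2b_t)^{-2}-(h-\|y\|^2)-\|y-z\|^2.$$

This function is affine, and on $C$ it is positive only if $y$ is interior to the cube of $z$. Let the $\xi_{t+1}$ be independent and uniform on $\{0,\dots,k_t-1\}^{n-1}$. The constraints are

$$\ell_{t+1,z}(x_{t+1})\ge k_t^2\,\ell_{t,(\xi_{t+1}+z)/k_t}(x_t),\qquad z\in\Gamma_{t+1}.\tag{4}$$

With $G_t:=\sum_{z\in\Gamma_t}[\ell_{t,z}]_+$, the only cost is $k_{T-1}^{-2}G_T(x_T)$.

Given $x_t=(y,h)$, let $y'$ be the projection of $k_ty-\xi_{t+1}$ onto the unit cube, and let $h':=\|y'\|^2+\min\{k_t^2(h-\|y\|^2),1\}$. Without the projection and the truncation, $(y',h')$ would give equality in (4). These two operations can only increase the left side, and if either has an effect, the left side is nonpositive. Hence $x_{t+1}=(y',h')$ is feasible and makes the positive parts of both sides of (4) equal for all $z$. In particular it minimizes $G_{t+1}$.

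By backward induction, the optimal cost from stage $t+1$ on is

$$\sum_{z\in\Gamma_{t+1}}\big[\ell_{t,(\xi_{t+1}+z)/k_t}(x_t)\big]_+,$$

with expectation $k_{t-1}^{-2}G_t(x_t)$. At most one term of the sum is positive, so we may take $L=D=2n$. Moreover $f=k_0^{-2}G_1$, $\min f=0$, and $f(z,\|z\|^2)=(2b_0)^{-2}$ for $z\in\Gamma_1$.

Through the maps $z\mapsto(\xi_{t+1}+z)/k_t$, the scenarios correspond one-to-one to the points $z\in\Gamma_1$. Started at $(z,\|z\|^2)$, the policy above incurs a cost only in the scenario of $z$. If a tree omits that scenario, this starting point has value zero and is optimal for the tree.

For small $\varepsilon$, take the largest admissible $q$ with $(2b_0)^{-2}>\varepsilon$. Consecutive values of $b_0$ have bounded ratio. Therefore a tree whose optimal solutions are all $\varepsilon$-optimal has at least

$$b_1^{n-1}=b_0^{2\kappa}\ge c(n,T)\,\varepsilon^{-\kappa}\tag{5}$$

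scenarios, with $c(n,T)>0$, whatever its shape and probabilities.

The matching upper bound uses several known ideas. Subsets that preserve near-optimal solutions are known as weak coresets [6]. We use Lipschitz regularization of cost-to-go functions as in [16]. We split a convex function into a linear part and a nonnegative remainder, as Carmon, Livni and Yehudayoff [4] do for static problems. We also use random hitting sets [8], Helly's theorem (compare [3]) and polyhedral approximation [1,5]. Combining many small subtrees with a few large ones is in the spirit of multilevel Monte Carlo [7].

One standard fact will be needed twice. Let $p$ be a finite probability vector and let $\gamma_c\in\mathbb R^d$. The polytope

$$\Big\{\pi\ge0:\ \sum_c\pi_c=1,\ \ \sum_c\pi_c\gamma_c=\sum_cp_c\gamma_c\Big\}\tag{6}$$

is defined by $d+1$ equations. So each vertex has at most $d+1$ nonzero entries, and $p$ is a convex combination of vertices.

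## 2. Scenario tree approximations of multistage stochastic programs

Fix a family of *possible* histories $v=(\xi_2,\dots,\xi_t)$, containing the empty history $o$, such that the next observation extends a possible history to a possible one with conditional probability one. All histories below belong to this family.

Let $\phi_v(x,y):=F_t(x,y,\xi_t)$ if $y\in\mathcal X_t(x,\xi_t)$, and $\phi_v(x,y):=+\infty$ otherwise. With $c=(v,\xi_{t+1})$, the dynamic programming equations are

$$Q_v(x)=\inf_y\{\phi_v(x,y)+V_v(y)\},\qquad V_v(y)=\mathbb E[Q_c(y)\mid v],\tag{7}$$

where $V_v=0$ at stage $T$, and $f=F_1+V_o$. We assume that these functions are measurable in the history and that the expectations are finite.

A *scenario tree* is a finite rooted tree with all leaves at stage $T$. Each node carries a history extending that of its parent, and the children $c$ of each node carry probabilities $p_c>0$ that sum to one. The leaves are the *scenarios*. We use the same letter for a node and its history, and write $v^-$ for the parent of $v$. Sums over $c$ run over the children of the node under discussion.

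Replacing the expectations in (7) by weighted sums gives functions $\hat Q_v,\hat V_v$ and the objective $\hat f$ of the tree problem. In the SAA tree, each node of stage $t$ has $N_t$ equally weighted children, drawn independently from its conditional distribution.

A *reduction* of a tree is a probability measure $\mu$ on its leaves. Let $\mu(v)$ be the mass of the leaves descending from $v$. The nodes of positive mass, with the probabilities $w_c:=\mu(c)/\mu(c^-)$, form a scenario tree. We denote its functions by $\tilde Q_v,\tilde V_v,\tilde f$. The reduced problem has the original costs and constraints, so it is convex, or linear, whenever (1) is.

## 3. Tree size estimates

The main tool concerns trees with nonnegative costs. Take a scenario tree and nonempty compact convex sets $C_1,\dots,C_{T-1}\subset\mathbb R^n$ of diameter at most one. Suppose that each child $c$ of a node $v$ of stage $t$ carries a vector $\gamma_c\in\mathbb R^{n+2}$ and a function $R_c:C_t\to[0,\infty)$, and put $W_v:=\sum_cp_cR_c$. Suppose also that each node $v$ of stage $1<t<T$ carries a function $r_v:C_{t-1}\times C_t\to[0,\infty]$.

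Call a reduction *balanced* if $\sum_cw_c\gamma_c=\sum_cp_c\gamma_c$ at every retained node other than a leaf. For a reduction, define $\tilde R_c:=R_c$ at the leaves and

$$\tilde W_v:=\sum_cw_c\tilde R_c,\qquad \tilde R_v(x):=\inf_{y\in C_t}\{r_v(x,y)+\tilde W_v(y)\}.$$

**Theorem 1.** *Assume that*

(i) *the functions $R_c$ are convex and 1-Lipschitz, and those with the same parent $v$ have a common zero $x_v$;*

(ii) *the functions $r_v$ are convex and lower semicontinuous, and $R_v(x)=\inf_y\{r_v(x,y)+W_v(y)\}$.*

*There are constants $\beta_T$ and $c_n$, depending only on $T$ and only on $n$ respectively, with the following property. For $s\in(0,1]$ and $\lambda:=(n\log_2(4/s))^{\beta_T}$, some balanced reduction with at most $\lambda\min\{s^{-1},c_ns^{-\kappa}\}$ scenarios satisfies*

$$\tilde W_o(y)\ge s/\lambda\quad\text{whenever}\quad W_o(y)\ge s.$$

The proof is in the Appendix. We now return to problem (1) and impose the following conditions.

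**(A1)** There are nonempty compact convex sets $C_1,\dots,C_{T-1}\subset\mathbb R^n$ of diameter at most $D$ such that $\mathcal X_1=C_1$, and $\mathcal X_t(x,\xi_t)\subset C_t$ for $x\in C_{t-1}$ and $1<t<T$.

**(A2)** The function $F_1$ is convex and continuous on $C_1$. Each $\phi_v$, restricted to $x\in C_{t-1}$, is jointly convex and lower semicontinuous.

**(A3)** For each history $v$ of stage $t\ge2$, the function $Q_v$ is finite and $L$-Lipschitz on $C_{t-1}$.

By backward induction, the cost-to-go functions of every tree are then finite, convex and lower semicontinuous, and the infima at stages $t<T$ are attained.

*Sampling.* Call a tree *$\eta$-accurate* if for each node $v$ of stage $t<T$ there is a constant $e_v$ such that

$$\Big|\sum_cp_cQ_c(y)-V_v(y)-e_v\Big|\le\eta,\qquad y\in C_t.\tag{8}$$

Fix $y_t^0\in C_t$. Let $\sigma$ be such that, for all $v$ and $y\in C_t$, the centered variable $Q_c(y)-Q_c(y_t^0)$ has conditional moment generating function at most $\exp(\sigma^2\tau^2/2)$, $\tau\in\mathbb R$. By Hoeffding's lemma, $\sigma=LD$ is always admissible.

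For $\eta\le LD$, Theorem 1 of [15], applied to these $L$-Lipschitz differences, shows that (8) fails at a given node of the SAA tree with probability at most $(O(1)LD/\eta)^n\exp\{-N_t\eta^2/(16\sigma^2)\}$. By the union bound, the SAA tree is $\eta$-accurate with probability at least $1-\alpha$ if

$$N_t\ge\frac{16\sigma^2}{\eta^2}\Big[n\log\frac{O(1)LD}{\eta}+\log\frac{TN_1\cdots N_{t-1}}{\alpha}\Big],\qquad 1\le t<T.\tag{9}$$

From now on fix an $\eta$-accurate tree, where $\varepsilon\le LD$ and $\eta\le\varepsilon/(32T)$. Until the statement of Theorem 2 we rescale so that $D=1$ and $L=1/2$. This divides $\varepsilon$ and $\eta$ by $2LD$.

*Regularization.* The functions $\hat Q_v$ need not be $L$-Lipschitz. For $x\in\mathbb R^n$ put

$$\bar\phi_v(x,y):=\min_{x'\in C_{t-1}}\{\phi_v(x',y)+L\|x-x'\|\}.$$

Let $\bar Q_v,\bar V_v,\bar f$ be the functions of the tree problem with $\bar\phi_v$ in place of $\phi_v$. Each $\bar Q_v$ is finite, convex and $L$-Lipschitz on $\mathbb R^n$. By (A3), the first equation of (7) remains true on $C_{t-1}$ with $\bar\phi_v$ in place of $\phi_v$.

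Set $b_v:=0$ at the leaves and $b_v:=e_v+\sum_cp_cb_c$ elsewhere. Backward induction using (8) shows that both $\hat V_v$ and $\bar V_v$ are within $(T-t)\eta$ of $V_v+b_v$ on $C_t$. Hence

$$|\bar f-f-b_o|\le T\eta,\qquad \min\hat f-\min\bar f\le2T\eta.\tag{10}$$

*Removing the linear parts.* Choose decisions $x_v$ at the stages $t<T$ from the root down, so that $x_o$ minimizes $\bar f$ and $x_v$ attains $\bar Q_v(x_{v^-})$. We choose subgradients $g_c\in\partial\bar Q_c(x_v)$ in the same order, and write $h_v:=\sum_cp_cg_c$.

The $\bar Q_c$ are finite convex functions, so the subdifferential sum rule applies. At the root it provides $g_c$ such that

$$r_o(y):=F_1(y)-F_1(x_o)+\langle h_o,y-x_o\rangle\ge0,\qquad y\in C_1.$$

Suppose that $g_v$ has been chosen at a node of stage $1<t<T$. Then $(x_{v^-},x_v)$ minimizes $\bar\phi_v(x,y)-\langle g_v,x\rangle+\sum_cp_c\bar Q_c(y)$. The sum rule provides $g_c$ such that

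$$r_v(x,y):=\bar\phi_v(x,y)-\bar\phi_v(x_{v^-},x_v)-\langle g_v,x-x_{v^-}\rangle+\langle h_v,y-x_v\rangle\ge0.$$

Put

$$R_c(y):=\bar Q_c(y)-\bar Q_c(x_v)-\langle g_c,y-x_v\rangle\ge0.$$

Since $\|g_c\|\le L=1/2$, condition (i) of Theorem 1 holds. Substitution gives (ii), and also $\bar f-\min\bar f=r_o+W_o$. By (10),

$$r_o(y)+W_o(y)>15\varepsilon/16\quad\text{if }y\in C_1\text{ is not }\varepsilon\text{-optimal}.\tag{11}$$

Choose optimal decisions $\hat x_v$ for the unregularized tree problem in the same way, and set

$$\gamma_c:=\big(g_c,\ \bar Q_c(x_v),\ \hat Q_c(\hat x_v)\big)\in\mathbb R^{n+2}.$$

In any balanced reduction, every retained node $v\neq o$ satisfies

$$\tilde Q_v(x)\ge\bar Q_v(x_{v^-})+\langle g_v,x-x_{v^-}\rangle+\tilde R_v(x)\quad(x\in C_{t-1}),\qquad \tilde Q_v(\hat x_{v^-})\le\hat Q_v(\hat x_{v^-}).$$

Indeed, both relations are equalities at the leaves. If they hold at the children of $v$, then balancing gives

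$$\tilde V_v(y)\ge\bar V_v(x_v)+\langle h_v,y-x_v\rangle+\tilde W_v(y),\qquad\tilde V_v(\hat x_v)\le\hat V_v(\hat x_v).$$

Adding $\phi_v\ge\bar\phi_v$ and minimizing over $y$ yields the first relation at $v$. The choice $y=\hat x_v$ yields the second. At the root we obtain $\tilde f\ge\min\bar f+r_o+\tilde W_o$ and $\min\tilde f\le\min\hat f$. Therefore, by (10),

$$\tilde f(y)-\min\tilde f\ge r_o(y)+\tilde W_o(y)-2T\eta.\tag{12}$$

*First reduction.* Apply Theorem 1 with $s=\varepsilon/4$. If $y$ is not $\varepsilon$-optimal, then (11) gives $r_o(y)\ge s$ or $W_o(y)\ge s$. In both cases $r_o(y)+\tilde W_o(y)\ge\varepsilon/(4\lambda)$. If $\eta\le\varepsilon/(32T\lambda)$, it follows from (12) that

$$\tilde f(y)-\min\tilde f>\varepsilon/(8\lambda).\tag{13}$$

*Second reduction.* Put $\delta:=1/(8T)$ and $\tau:=\varepsilon/(24T)$. At each node $v$ of stage $t<T$, write $p$ as a mixture of vertices of (6). Draw $m$ vertices independently from this mixture, and let $w$ be their average. Then $w$ is balanced and has at most $(n+3)m$ nonzero entries.

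For fixed $y$, the sum $\sum_cw_cR_c(y)$ is an average of $m$ independent $[0,1]$-valued variables with mean $W=W_v(y)$. By Chernoff's bound, it is less than $(1-\delta)W-\tau$ with probability at most

$$\exp\{-m(\delta W+\tau)^2/(2W)\}\le e^{-2m\delta\tau};$$

for $W=0$ the probability is zero. The set $C_t$ has a $\tau$-net with at most $(3/\tau)^n$ points. So for $m>n\log(3/\tau)/(2\delta\tau)$, some outcome satisfies $\sum_cw_cR_c\ge(1-\delta)W_v-3\tau$ on all of $C_t$.

Use such weights at every node. Since $r_v\ge0$, backward induction gives $\tilde W_v\ge(1-\delta)^{T-t}W_v-3(T-t)\tau$. By (11) and (12), any $y$ that is not $\varepsilon$-optimal satisfies

$$\tilde f(y)-\min\tilde f>\frac78\cdot\frac{15\varepsilon}{16}-\frac\varepsilon8-\frac\varepsilon{16}>\frac\varepsilon2.\tag{14}$$

Return to the original units, and take $\Lambda\ge32T\lambda$. Estimates (13), (14) and (5) prove our main result.

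**Theorem 2.** *Let (A1)–(A3) hold, $0<\varepsilon\le LD$ and $\alpha\in(0,1)$. Let $\kappa$ be given by (3), and let $\Lambda:=(n\log_2(32LD/\varepsilon))^{\beta}$, where $\beta$ is a sufficiently large constant depending only on $T$.*

(a) *If the sample sizes satisfy (9) with $\eta=\varepsilon/\Lambda$, then with probability at least $1-\alpha$ the SAA tree has a reduction with at most*

$$\Lambda\,\min\Big\{\frac{LD}{\varepsilon},\ c_n\Big(\frac{LD}{\varepsilon}\Big)^{\kappa}\Big\}\tag{15}$$

*scenarios such that every $(\varepsilon/\Lambda)$-optimal solution of the reduced problem is $\varepsilon$-optimal for (1).*

(b) *If they satisfy (9) with $\eta=\varepsilon/(32T)$, then with probability at least $1-\alpha$ the SAA tree has a reduction with at most*

$$\Big[O(1)\,n^2T^2\,\frac{LD}{\varepsilon}\log\frac{TLD}{\varepsilon}\Big]^{T-1}$$

*scenarios such that every $\varepsilon/2$-optimal solution of the reduced problem is $\varepsilon$-optimal for (1).*

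(c) *For $n\ge2$ and all sufficiently small $\varepsilon$, there is a problem with independent stages, satisfying (A1)–(A3) with $L=D=2n$, for which any scenario tree whose optimal solutions are all $\varepsilon$-optimal has at least $c(n,T)\varepsilon^{-\kappa}$ scenarios.*

In particular, a tree of size (15) exists for every problem satisfying (A1)–(A3). The reductions are constructed from the sampled problem, the sets $C_t$ and the numbers $L,D,\varepsilon$. They do not use the true distribution.

## 4. Discussion

Ignoring logarithms, for $T=n=3$ estimate (2) gives $\varepsilon^{-4}$ scenarios. Part (b) of Theorem 2 lowers this to $\varepsilon^{-2}$, with the same guarantee and samples of the same order. Part (a) lowers it to the optimal $\varepsilon^{-2/3}$. For general fixed $T$ we have $\kappa=1-1/T$ if $n=3$ and $\kappa<1/2$ if $n=2$. If $n=1$, polylogarithmically many scenarios suffice.

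Part (a) requires a smaller tolerance than [15], and it requires convexity. The next two examples show that without either one, the exponent must grow with $T$.

For a tree with $N$ scenarios, let $w^t$ be the distribution that the tree assigns to $\xi_{t+1}$ at its random node of stage $t$. Let $\mathsf H$ denote entropy, and let $\mathbb E$ refer to the probabilities of the tree. The chain rule gives

$$\log N\ge\sum_{t=1}^{T-1}\mathbb E\,\mathsf H(w^t).\tag{16}$$

**Example 2.** Fix $\theta\in(0,1)$ and let $M\ge4$. Place $(T-1)M$ equally spaced points $e_{t,k}$, $1\le t<T$, $1\le k\le M$, on the unit circle. Put

$$\delta:=1-\cos\frac{2\pi}{(T-1)M},\qquad\psi_{t,k}(y):=[\langle e_{t,k},y\rangle-1+\delta]_+.$$

The decision is $x_t=(y,z_t)\in\mathbb R^3$, where $y$ is chosen in the unit disc at the first stage and then kept, and $z_t\in[0,\delta]$. The observations are independent and uniform on $\{1,\dots,M\}$. Let $F_1=0$ and

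$$F_{t+1}=M^{-1}\big[\max_k\psi_{t,k}(y)-z_t\big]_++\big[\psi_{t,\xi_{t+1}}(y)+z_t-\delta\big]_+.$$

Conditions (A1)–(A3) hold with $D=3$ and $L=3T$. The choice $y=0$ costs nothing. The choice $y=e_{t,k}$ has true cost $\delta/M$, and its least cost on a tree is $\delta\,\mathbb E\min\{1/M,w^t_k\}$.

Let $\varepsilon:=\delta/(2M)$, which is of order $M^{-3}$. If all $\theta\varepsilon$-optimal solutions of the tree problem are $\varepsilon$-optimal, then $\mathbb E\sum_k\min\{1/M,w^t_k\}>\theta/2$ for each $t$. Now $-u\log u\ge\min\{1/M,u\}\log M$ for $0\le u\le1/2$, and at most one $w_k^t$ exceeds $1/2$. Thus $\mathbb E\,\mathsf H(w^t)\ge(\theta/2)\log M-1$. By (16), $N$ is at least of order $\varepsilon^{-\theta(T-1)/6}$.

**Example 3.** Let the decisions lie in the nonconvex set $\{0,1/M,\dots,1\}$, with $x_{t+1}=0$ if and only if $x_t=0$. Let the observations be independent and uniform on the nonzero points. All costs vanish if $x_1=0$. Otherwise $F_1=M^{-2}$ and $F_{t+1}=M^{-2}-M^{-1}\mathbf 1\{\xi_{t+1}=x_t\}$.

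Here $L=D=1$ and $f=F_1$, so for $\varepsilon=1/(2M^2)$ only $x_1=0$ is $\varepsilon$-optimal. On a tree, the best nonzero decision has value $TM^{-2}-M^{-1}\sum_t\mathbb E\max_kw_k^t$. If zero is optimal for the tree, then $\sum_t\mathbb E\max_kw^t_k\le2(T-1)/M$. Since $\mathsf H(w)\ge-\log\max_kw_k$, Jensen's inequality and (16) give

$$N\ge(M/2)^{T-1}=(8\varepsilon)^{-(T-1)/2}.$$

Theorem 2 bounds the size of the approximating program. It does not lower the number of samples drawn, and our construction uses a solution of the sampled problem, so we claim no gain in running time. Finding a tree of size (15) without first solving a larger problem remains open.

As in [15], the guarantee concerns the first-stage decision. Condition (A3) asks for Lipschitz continuity on the whole of $C_t$, whereas [15] asks for it on each feasible set and adds a Lipschitz condition on the sampled objective. The factor $\Lambda$ grows with $T$, and we have not optimized it. Finally, the lower bounds do not cover trees whose nodes carry artificial data, such as conditional means.

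## 5. Appendix

**Proof of Theorem 1.** For a threshold $s\in(0,1]$, write $A\lesssim B$ if $A\le(n\log_2(4/s))^{b}B$ with $b$ depending only on $T$. We use $O(T)$ induction steps. Each passes from $s$ to thresholds $s'\in(0,1]$ with $s'\gtrsim s$, so the meaning of $\lesssim$ is preserved. Note that $0\le R_c\le1$ by (i).

*Step 1: replacing the balance conditions by prices.* For a nonnegative measure $\nu$ on the leaves, define $I_c(x;\nu):=\nu(c)R_c(x)$ at a leaf, and

$$J_v(y;\nu):=\sum_cI_c(y;\nu),\qquad I_v(x;\nu):=\inf_y\{\nu(v)r_v(x,y)+J_v(y;\nu)\},$$

with $0\cdot\infty=0$. These quantities are nonnegative, and they are nondecreasing and positively homogeneous in $\nu$. For a reduction $\mu$ we have $J_o(\cdot\,;\mu)=\tilde W_o$.

For a child $c$ of $v$, let $\pi^c$ be a vertex of the polytope (6) at $v$ whose $c$-th entry is largest. This entry is at least $p_c>0$. Define the *price* $\rho_c:=1/((n+3)\pi^c_c)$. Each vertex $\pi$ has at most $n+3$ nonzero entries, so $\sum_c\pi_c\rho_c\le1$. Hence

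$$\sum_cp_c\rho_c\le1.\tag{17}$$

For a leaf $\ell$ descending from $v$, let $\rho(v,\ell)$ be the product of the prices on the path from $v$ to $\ell$, excluding $v$. Call a nonnegative measure $\nu$ on these leaves *affordable at $v$* if $\sum_\ell\nu(\ell)\rho(v,\ell)\le1$. Averages of affordable measures are affordable. By (17), every node other than a leaf has a child of price at most one. So at each node some unit point mass is affordable.

For a leaf $\ell$, let $\mu_\ell$ be the reduction that uses $\pi^c$ at the parent of each $c$ on the path to $\ell$, and an arbitrary vertex at all other nodes. It is balanced and has at most $B:=(n+3)^{T-1}$ atoms, and $\mu_\ell(\ell)=1/(B\rho(o,\ell))$.

Let $\nu\ne0$ be affordable at the root. The measure $\sum_\ell\nu(\ell)\rho(o,\ell)\mu_\ell$ has mass at most one; let $\mu$ be its normalization. The balance conditions are linear in the measure, so $\mu$ is balanced. Also $\mu\ge\nu/B$, and $\mu$ has at most $B$ times as many atoms as $\nu$. If $\nu=0$, any $\mu_\ell$ will do. Since $B\lesssim1$, it suffices to construct affordable measures.

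*Step 2: the induction statements.* Put $\kappa_T:=0$ and $\kappa_t:=a/(a+1-\kappa_{t+1})$. Then $0\le\kappa_t<1$ and $(1-\kappa_t)^{-1}=1+a(1-\kappa_{t+1})^{-1}$, so $\kappa_1=\kappa$.

Say that a set $E$ is *certified at $v$ with $m$ atoms*, at threshold $s$, if some $\nu$ that is affordable at $v$ and has $\lesssim m$ atoms satisfies $J_v(\cdot\,;\nu)\gtrsim s$ on $E$. We prove the following for every node $v$ of stage $t<T$ and every $s\in(0,1]$, with a constant $c_n\ge1$ fixed in Step 5.

- **(P1)** A union of $k\ge1$ compact convex subsets of $\{W_v\ge s\}$ is certified with $k$ atoms.
- **(P2)** The set $\{W_v\ge s\}$ is certified with $1/s$ atoms.
- **(P3)** The set $\{W_v\ge s\}$ is certified with $c_ns^{-\kappa_t}$ atoms.

By Step 1, statements (P2) and (P3) at the root imply the theorem.

Let (P1′)–(P3′) be the same statements with $R_v,I_v$ in place of $W_v,J_v$. At a leaf they hold with the unit mass. At a node of stage $1<t<T$, each follows from its unprimed version. To see this, for $H\subset\{R_v\ge s\}$ put

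$$H':=\{y\in C_t:\ r_v(x,y)\le s/2\text{ for some }x\in H\}.$$

By (ii), $H'\subset\{W_v\ge s/2\}$, and $H'$ is compact and convex if $H$ is. Certify $H'$, or the union of the $k$ sets $H'$, at threshold $s/2$. Average the resulting measure with an affordable unit point mass, so that $\nu(v)\ge1/2$. For $x\in H$ and any $y$, either $y\in H'$ and $J_v(y;\nu)\gtrsim s$, or $\nu(v)r_v(x,y)\ge s/4$. Thus $I_v(x;\nu)\gtrsim s$.

It remains to deduce (P1)–(P3) at $v$ from the primed statements at its children. Below, $\mathbb P$ refers to a child $c$ drawn according to $p$.

*Step 3: levels and hitting sets.* Let $u_j:=2^js/2$, $j=0,\dots,K-1$, be all the numbers of this form that do not exceed one. Then $K\le\log_2(4/s)$. Put

$$q_j:=\frac{s}{2Ku_j},\qquad E_j:=\{y\in C_t:\ \mathbb P(R_c(y)\ge u_j)\ge q_j\}.$$

Taking expectations in $R_c\le s/2+\sum_ju_j\mathbf 1\{R_c\ge u_j\}$ shows that

$$\{W_v\ge s\}\subset\bigcup_jE_j.\tag{18}$$

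Let $Y\subset C_t$ be an $(s/8)$-net with $|Y|\le(24/s)^n$. Draw

$$m_j:=\lceil q_j^{-1}\log(4|Y|)\rceil\lesssim u_j/s$$

children independently. With probability at least $3/4$, the sample meets each of the sets $\{c:R_c(y')\ge3u_j/4\}$, $y'\in Y$, that has probability at least $q_j$. By (17) and Markov's inequality, its total price is at most $2m_j$ with probability at least $1/2$. Let $S_j$ be the set of children in a sample with both properties. Since $s/8\le u_j/4$, passing to a nearest point of $Y$ and back gives

$$\text{for each }y\in E_j\text{ there is }c\in S_j\text{ with }R_c(y)\ge u_j/2.\tag{19}$$

Suppose that for some of the pairs $(j,c)$, $c\in S_j$, we are given measures $\nu_{j,c}$ affordable at $c$. Then $\nu:=\sum_{j,c}\nu_{j,c}/(2Km_j)$ is affordable at $v$, and for each of these pairs

$$J_v(y;\nu)\ge\frac{I_c(y;\nu_{j,c})}{2Km_j}\gtrsim\frac{s}{u_j}\,I_c(y;\nu_{j,c}).\tag{20}$$

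*Step 4: proof of (P1).* Let $H$ be one of the given sets; we may assume it is nonempty. The sets

$$Z_{j,c}:=\{y\in C_t:R_c(y)\le u_j/4\},\qquad c\in S_j,$$

are compact and convex, and they contain $x_v$. By (18) and (19), their intersection misses $H$. Helly's theorem therefore gives $m\le n+1$ of them, say $Z_1,\dots,Z_m$, whose intersection misses $H$.

Strictly separate the compact convex sets $\{(y,\dots,y):y\in H\}$ and $Z_1\times\dots\times Z_m$. This gives vectors $z_i$ and a number $\zeta>0$ such that

$$\sum_i\langle z_i,y\rangle\ge\sum_i\Big(\max_{Z_i}\langle z_i,\cdot\rangle+\zeta\Big),\qquad y\in H.$$

Consequently $H$ is covered by the compact convex sets

$$H_i:=\Big\{y\in H:\ \langle z_i,y\rangle\ge\max_{Z_i}\langle z_i,\cdot\rangle+\zeta\Big\},$$

and $H_i$ misses $Z_i$. Assign $H_i$ to the pair $(j,c)$ that defines $Z_i$. Then $R_c>u_j/4$ on $H_i$.

Doing this for all $k$ sets produces at most $(n+1)k$ assignments. For each pair that receives any, apply (P1′) at threshold $u_j/4$ to the sets it received. The resulting measures have $\lesssim k$ atoms in total. By (20), their combination satisfies $J_v\gtrsim s$ on every assigned set. This proves (P1) at $v$, for all thresholds.

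*Step 5: proof of (P2) and (P3).* For (P2), apply (P2′) at threshold $u_j/2$ to every pair $(j,c)$. Level $j$ uses $\lesssim m_j/u_j\lesssim1/s$ atoms, and (18)–(20) give the claim.

For (P3), put $u_*:=s^{1/(a+1-\kappa_{t+1})}$, so that

$$u_*^{1-\kappa_{t+1}}/s=u_*^{-a}=s^{-\kappa_t}.$$

If $u_j\le u_*$, apply (P3′) at threshold $u_j/2$ to all $c\in S_j$. By (19) and (20), this certifies $E_j$ with $c_nm_ju_j^{-\kappa_{t+1}}\lesssim c_ns^{-\kappa_t}$ atoms.

Now let $u_j>u_*$. Define

$$A:=\Big\{y\in C_t:\ \mathbb P(R_c(y)>u_j/2)\le\frac{q_j}{2(n+1)}\Big\},$$

and let $Z$ be the closed convex hull of $A$. Note that $x_v\in A$. By Carathéodory's theorem, each $y\in\operatorname{conv}A$ is a convex combination of at most $n+1$ points of $A$. If $R_c(y)>u_j/2$, then by convexity the same holds at one of these points. Hence $\mathbb P(R_c(y)>u_j/2)\le q_j/2$ on $\operatorname{conv}A$. On the other hand, the Lipschitz property makes this probability at least $q_j$ at every point of $C_t$ whose distance from $E_j$ is less than $u_j/2$. So all points of $E_j$ are at distance at least $u_j/2$ from $Z$.

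We use the following theorem [5,1]. For $\delta\in(0,1]$, a convex body in $\mathbb R^n$ of diameter at most $2$ is contained in a polytope that lies in its $\delta$-neighborhood and has at most $c_n'\delta^{-(n-1)/2}$ facets, where $c_n'$ depends only on $n$. Apply it with $\delta=u_j/8$ to the closed $\delta$-neighborhood of $Z$, and put $c_n:=\max\{1,8^ac_n'\}$. The polytope has at most $c_nu_j^{-a}\le c_ns^{-\kappa_t}$ facets, contains $Z$ in its interior, and misses $E_j$.

Intersect $C_t$ with the closed outer halfspace of each facet. These compact convex sets cover $E_j$ and miss $A$. On each of them, therefore,

$$W_v\ge\frac{u_j}{2}\cdot\frac{q_j}{2(n+1)}=\frac{s}{8(n+1)K}\gtrsim s.$$

Statement (P1) at this threshold certifies $E_j$ with $c_ns^{-\kappa_t}$ atoms.

Finally, average the $K$ measures obtained for the $K$ levels and use (18). This proves (P3), and with it the theorem. ∎
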